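\documentclass[10pt]{article}
\usepackage[letterpaper,textwidth=6in,textheight=8in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ba}{\bm{\alpha}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\bm{1}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\title{\bf Coded Hankel Recovery near the Prony Count:\\
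Polynomial Stability of a Single Random Phase}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coded Hankel polynomial chaos identifies $s$ active multi-indices $\ba$ from an
exponential sum with nodes $\exp(\ii\bth\cdot\ba)$, where $\bth$ is a random
phase vector. Exact recovery uses $2s$ probes per snapshot, whereas stability
arguments based on node separation need order $s^2$. We ask how many probes
make one phase polynomially stable for every support. If the coordinate
degrees are bounded by $p$, then $(2+\eps)s$ probes suffice: with probability
at least $1-s^{-B}$, the Vandermonde matrix with $(1+\eps)s$ rows has smallest
singular value at least $s^{-K}$, where $K=K(p,\eps,B)$ does not depend on the
support or the stochastic dimension. The joint Hankel decoder then recovers
the model order and all multi-indices under arbitrary probe errors of
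inverse-polynomial size. The degree bound is necessary, since $K$ must grow at
least like $\sqrt p/\log p$. The proof rests on a structure theorem for the
span of logarithmically many random points of an arbitrary subset of
$\{0,\ldots,p\}^d$. The same theorem shows that the nodes equidistribute in
all arcs of length $A\log s/s$ and gives the optimal order of maximum load for
the associated linear hash.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A polynomial chaos expansion (PCE) in many variables often has few dominant
modes, each of modest degree in every variable. Coded Hankel polynomial chaos
(CH-PC), introduced by Deng and Yang \cite{DY}, finds these modes by a spectral
method. The coefficient-generating polynomial is evaluated along the orbit of
a random phase vector $\bth$, so that an active multi-index $\ba$ becomes a
Prony node $\exp(\ii\bth\cdot\ba)$. A Hankel pencil recovers the nodes, and
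coordinate shifts reveal the degrees. In exact arithmetic, $s$ modes require
$2s$ probes per snapshot. With inexact probes, success depends on the smallest
singular value of the Vandermonde matrix $\V_R$ formed from the first $R$
powers of the nodes.

Random evaluation points were used to improve the conditioning of sparse
interpolation by Giesbrecht, Labahn and Lee \cite{GLL}. The usual analysis of
such randomization bounds the probability that two nodes nearly collide. This
gives a separation of order $s^{-2}$ \cite{DY}, which cannot be improved even
for a linear response. Moitra's theorem \cite{Moitra} then controls $\V_R$
once $R$ is of order $s^2$. Estimates for clustered nodes
\cite{BDGY,KN,LL} allow smaller $R$, but take the cluster geometry as a
hypothesis. At the other extreme, Tucci and Whiting \cite{TW} showed that for
independent uniform nodes the square matrix $\V_s$ has smallest singular value
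at most $s^{3/2}\exp(-c\sqrt s)$ with high probability. The question studied
here lies between these regimes: how long must one random phase orbit be for
the recovery of \emph{every} support to be polynomially stable?

The obstacle is that the nodes are only pairwise independent. Every affine
relation among the active multi-indices constrains them, and this effect can be
large. For $s$ unrestricted integer frequencies, Bakshi, Conway, Koml\'os,
Kuszmaul and Westover \cite{Bakshi} used arithmetic Kakeya sets to force
$\exp(c\log s/\log\log s)$ nodes into one arc of relative length $1/s$, for
every phase. The upper bound for the expected maximum recorded there is
$s^{1/3+o(1)}$, and they show that a subpolynomial bound would imply the Kakeya
conjecture for upper Minkowski dimension. Optimal load bounds are known for
random linear maps over fixed finite fields; see \cite{JKZ,Lund} and the
references therein. Those results concern projections onto quotient vector
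spaces and do not cover phases on the circle.

We show that bounded coordinate degrees remove this obstacle. For every
support $\Sset\subset\{0,\ldots,p\}^d$ of sufficiently large size $s$,
\begin{equation}
\Pp\left(\sigma_s(\V_R)\ge s^{-K}\ \text{ for all }R\ge(1+\eps)s\right)
\ge1-s^{-B},
\qquad K=K(p,\eps,B).
\label{eq:main}
\end{equation}
The argument begins with a supermartingale that makes long linear relations
among random points of $\Sset$ very unlikely. Short relations are then
confined to a subspace of bounded dimension. This structure permits moment
estimates of order $\log s$ for the number of nodes in an arc, and a Blaschke
product converts these into \eqref{eq:main}. Several ingredients are
classical. Exposing a matrix one column at a time and applying the
Littlewood--Offord inequality \cite{Erdos} is standard for random discrete
matrices \cite{KKS,Odlyzko}. Grouping moments by rank is standard in linear
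hashing and for random subset sums \cite{MaTang}. Interpolation by Blaschke
products is taken from Hardy-space theory \cite{SS}.

There are four main contributions. First, we prove a structure theorem for
random spans in an arbitrary bounded-degree support
(Theorem~\ref{thm:tame}). Second, we obtain equidistribution at the scale
$\log s/s$ and maximum load $O(\log s/\log\log s)$, the same orders as for
independent nodes (Theorem~\ref{thm:equi} and Corollary~\ref{cor:load}).
Third, we prove \eqref{eq:main} and deduce polynomially stable decoding from
one phase (Theorems~\ref{thm:main} and~\ref{thm:decoder}). To our knowledge,
no polynomial conditioning bound valid for all such supports was previously
available at linear orbit length. Fourth, we show that no bound of this kind
survives when $p\to\infty$ (Theorem~\ref{thm:lower}).
Section~\ref{sec:model} fixes the model, Sections~\ref{sec:span}
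and~\ref{sec:nodes} contain the combinatorial and probabilistic estimates,
Section~\ref{sec:stable} treats recovery, and Section~\ref{sec:scope}
discusses the limits of the result.

\section{Phase-coded nodes and their dependence structure}
\label{sec:model}

This section recalls the probe model and relates statistical independence of
nodes to linear independence of multi-indices. Throughout, $p\ge1$, $q=p+1$,
and $\Sset\subset\{0,\ldots,p\}^d$ has $s$ elements. Constants, including the
threshold implicit in ``for large $s$'', never depend on $d$ or on the choice
of $\Sset$.

\subsection{Probe model and joint Hankel pair}

Let $\bth$ be uniform on $[0,2\pi)^d$ and set
$z_{\ba}=\exp(\ii\bth\cdot\ba)$. The population probes of \cite{DY} are
\[
m_k^{[\nu]}=\sum_{\ba\in\Sset}a_{\ba}\chi_\nu(\ba)z_{\ba}^k,
\qquad 0\le k\le2R-1,\quad 0\le\nu\le d,
\]
where $\chi_0=1$ and $\chi_\ell(\ba)=\exp(2\pi\ii\alpha_\ell/q)$ for
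$\ell\ge1$. The amplitude $a_{\ba}\ne0$ is the PCE coefficient multiplied by
its radius factor. We write $a_{\min}$ and $a_{\max}$ for the extreme values
of $|a_{\ba}|$.

Let $\V_R=(z_{\ba}^k)_{0\le k<R,\,\ba\in\Sset}$ and
$Z=\operatorname{diag}(z_{\ba})$. For $\kappa=0,1$, stacking the $R\times R$
matrices $(m_{i+j+\kappa}^{[\nu]})_{i,j}$ over $\nu$ gives the joint Hankel pair
\begin{equation}
\J_\kappa=\W Z^\kappa\V_R^T,
\label{eq:factor}
\end{equation}
where $\W$ is the stack of the blocks
$\V_R\operatorname{diag}(a_{\ba}\chi_\nu(\ba))$.

\subsection{Linear independence and node independence}

In Sections~\ref{sec:span}, \ref{sec:nodes} and~\ref{subsec:vandermonde} we
append a coordinate $\alpha_0=1$ to every multi-index and an independent
uniform component $\theta_0$ to $\bth$. This rotates all nodes together and
leaves the singular values of $\V_R$ unchanged. Any two distinct points of
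$\Sset$ are now linearly independent. We represent the nodes by
\[
x_{\ba}=\bth\cdot\ba/(2\pi)\in\T=\R/\mathbb Z,
\]
and $|x|$ denotes the distance from $x\in\T$ to $0$. The nodes are almost
surely distinct.

\begin{lemma}[Independence and subspace size]
\label{lem:basic}
If an integer vector $\ba$ is outside the span of the integer vectors
$\bb_1,\ldots,\bb_r$, then $x_{\ba}$ is uniform and independent of
$(x_{\bb_1},\ldots,x_{\bb_r})$. Moreover, a subspace of dimension $r$ contains
at most $q^r$ points of $\Sset$.
\end{lemma}

\begin{proof}
Choose a real vector $v$ orthogonal to all $\bb_j$ with $v\cdot\ba=1$, and let
$t$ be uniform on $[0,1]$ and independent of $\bth$. Adding $2\pi tv$ to $\bth$
preserves its law modulo $2\pi$, fixes each $x_{\bb_j}$, and adds $t$ to
$x_{\ba}$. For the second claim, some set of $r$ coordinates determines the
vectors of the subspace.
\end{proof}

Thus linearly independent multi-indices have independent uniform nodes. It
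remains to understand the dependent ones.

\section{Linear dependencies in bounded-degree supports}
\label{sec:span}

This section involves no phases. The vectors $X_1,X_2,\ldots$ are independent
and uniform on $\Sset$. We first treat long relations among them, then short
ones, and finally combine the two estimates into a description of their span.

\subsection{Long relations}

The coefficients of a relation depend on the sample, and there are too many
possibilities for a union bound. We therefore follow the column space of the
sample matrix while its columns are revealed.

Call a subspace $U\subset\R^n$ \emph{admissible} if it contains no standard
basis vector. Equivalently, $U^\perp$ contains a vector with no zero entry,
because a real vector space is not a finite union of proper subspaces. For
admissible $U$ and $0<\tau<1$, define
\[
\phi_U(\xi)=
\begin{cases}
1,&\xi\in U,\\
\tau,&\xi\notin U\text{ and }U+\R\xi\text{ is admissible},\\
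0,&\text{otherwise}.
\end{cases}
\]
Set $\phi_U=0$ when $U$ is not admissible.

\begin{lemma}[One-column inequality]
\label{lem:column}
For $b\ge1$ there are $n_0$ and $\tau\in(0,1)$, depending only on $p$ and $b$,
with the following property. If $n\ge n_0$ and $\xi_1,\ldots,\xi_n$ are
independent with arbitrary laws $\rho_i$ on $\{0,\ldots,p\}$, then for every
subspace $U\subset\R^n$,
\[
\Sigma:=\E\left[\phi_U(\xi)\prod_{i=1}^n\rho_i(\xi_i)^{-b/n}\right]\le1.
\]
\end{lemma}

\begin{proof}
Assume that $U$ is admissible and put $\lambda=b/n$. Take $n_0$ so large that
$\lambda\le1/4$ and $(pn)^\lambda\le2$. Let $\xi_i^*$ be a most likely value
of $\xi_i$, and set $y_i=1-\rho_i(\xi_i^*)$ and $y=\sum_iy_i$. By H\"older's
inequality,
\begin{equation}
t(\gamma):=\sum_i\sum_{a\ne\xi_i^*}\rho_i(a)^{1-\gamma}
\le(pn)^\gamma y^{1-\gamma},\qquad0<\gamma<1.
\label{eq:holder}
\end{equation}
Define $\omega(y)=\bigl((1-e^{-2y/p})/(2y/p)\bigr)^{1/2}$ for $y>0$. This
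function decreases strictly from $1$ to $0$. We take
\[
\tau=\tfrac12\min\{q^{-2b},\,1-\omega(1/100)\}.
\]

Suppose first that $y\le1/100$. Then $t:=t(\lambda)\le2y^{3/4}<1/10$. We have
$\Sigma=\sum_\xi\phi_U(\xi)\prod_i\rho_i(\xi_i)^{1-\lambda}$. The products
belonging to vectors that differ from $\xi^*$ in exactly $j$ positions sum to
at most $t^j/j!$. If $\xi^*\notin U$, it follows that
$\Sigma\le\tau+e^t-1\le1$. If $\xi^*\in U$, then $\phi_U$ vanishes on every
vector that differs from $\xi^*$ in exactly one position, since their
difference is a multiple of a standard basis vector. Hence
\[
\Sigma\le e^{-3y/4}+(e^t-1-t)\le1-y/2+4y^{3/2}\le1.
\]

Now suppose that $y>1/100$. The two most likely values of $\xi_i$ each have
probability at least $y_i/p$. We may therefore generate $\xi_i$ by a fair coin
between them with probability $2y_i/p$, and from a residual law otherwise. Let
$N$ be the number of coins used, and choose $c\in U^\perp$ with no zero entry.
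Conditional on everything except the coin outcomes, Erd\H{o}s's
Littlewood--Offord inequality \cite{Erdos} bounds the probability of
$c\cdot\xi=0$ by $2^{-N}\binom N{\lfloor N/2\rfloor}\le(N+1)^{-1/2}$. Therefore
\[
\Pp(\xi\in U)^2\le\E\frac1{N+1}=\int_0^1\E v^N\,dv
\le\int_0^1e^{-2y(1-v)/p}\,dv=\omega(y)^2.
\]
The Cauchy--Schwarz inequality gives
\[
\Sigma^2\le(\omega(y)+\tau)\,\Pi,
\qquad
\Pi=\prod_i\sum_a\rho_i(a)^{1-2\lambda}.
\]
H\"older's inequality gives $\Pi\le q^{2b}$. From \eqref{eq:holder} and
$(1-y_i)^{1-2\lambda}\le1-(1-2\lambda)y_i$ we also obtain
\begin{equation}
\Pi\le\exp\left(-(1-2\lambda)y+(pn)^{2\lambda}y^{1-2\lambda}\right).
\label{eq:Pi}
\end{equation}
Fix $\bar y$ with $\omega(\bar y)\le q^{-2b}/2$. If $y\ge\bar y$, the first
bound on $\Pi$ gives $\Sigma\le1$. If $1/100<y<\bar y$, then
$\omega(y)+\tau\le1-\tau$, while the right side of \eqref{eq:Pi} tends to $1$
as $n\to\infty$, uniformly in such $y$. Increasing $n_0$ completes the proof.
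\end{proof}

\begin{theorem}[Probability of a long relation]
\label{thm:long}
With $n_0$ and $\tau$ as in Lemma~\ref{lem:column}, for every $n\ge n_0$,
\[
\Pp\left(\sum_{i=1}^nc_iX_i=0\text{ for some }c\in(\R\setminus\{0\})^n\right)
\le\tau^{-n}s^{-b}.
\]
\end{theorem}

\begin{proof}
Let $\xi^0,\ldots,\xi^d$ be the columns of the matrix with rows $X_i$, and let
$U_\ell$ be the span of the columns preceding $\xi^\ell$. Conditional on those
columns, the entries $\xi_i^\ell$ are independent, with laws $\rho_i^\ell$, say.
Successive applications of Lemma~\ref{lem:column} show that
\[
M=\prod_{\ell=0}^d\left(\phi_{U_\ell}(\xi^\ell)
\prod_{i=1}^n\rho_i^\ell(\xi_i^\ell)^{-b/n}\right)
\]
has expectation at most $1$. Since $X_i$ is uniform on $\Sset$, the chain rule
gives $\prod_\ell\rho_i^\ell(\xi_i^\ell)=1/s$ for every $i$. If the relation
exists, all columns lie in the admissible space $c^\perp$, and their span
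increases at most $n$ times. Thus $M\ge\tau^ns^b$ on this event, and Markov's
inequality applies.
\end{proof}

\subsection{Short relations and tame spans}

Short relations need only a small power saving. The additive-energy bound in
the next proof is known \cite{DGIM,KaneTao}; we derive it from
Theorem~\ref{thm:long} for completeness.

\begin{lemma}[Two free summands]
\label{lem:short}
There are $C_0,\gamma>0$, depending only on $p$, such that
$\Pp(c_1X_1+c_2X_2+v\in\Sset)\le C_0s^{-\gamma}$ for all nonzero reals
$c_1,c_2$ and all vectors $v$.
\end{lemma}

\begin{proof}
Let $E_j$ count the solutions of $\ba_1+\cdots+\ba_j=\bb_1+\cdots+\bb_j$ in
$\Sset$, so that $E_j=\E|\sum_{\ba\in\Sset}z_{\ba}|^{2j}$.
Theorem~\ref{thm:long} with $b=2$ gives $E_j\le Cs^{2j-2}$ for some fixed
$j=j(p)\ge3$. By H\"older's inequality,
\[
E_2\le E_1^{(j-2)/(j-1)}E_j^{1/(j-1)}\le C's^{3-1/(j-1)}.
\]
Let $r(x)$ count the pairs in $\Sset^2$ with $c_1\ba+c_2\bb=x$, and let $D(x)$
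count those with $\ba-\bb=x$. Then
$\sum_xr(x)^2=\sum_xD(x/c_1)D(-x/c_2)\le\sum_xD(x)^2=E_2$. The required
probability is $s^{-2}\sum_{x\in\Sset-v}r(x)\le s^{-3/2}E_2^{1/2}$, which
proves the claim with $\gamma=1/(2j-2)$.
\end{proof}

\begin{definition}[Tame subspace]
A subspace $F$ is \emph{$u$-tame} if there is a linear map from $F$ to some
$\R^N$, with kernel of dimension at most $u$, that sends every point of
$\Sset\cap F$ into a coordinate axis. Otherwise $F$ is \emph{$u$-wild}. A
tuple is called tame or wild according to its span.
\end{definition}

Subspaces of a tame space are tame. If $F$ is $u$-tame and $\dim F=r\ge1$,
then
\begin{equation}
|\Sset\cap F|\le Tr,\qquad T=q^{u+1}.
\label{eq:tame-size}
\end{equation}
Indeed, at most $r$ axes contain a nonzero image. The preimage of an axis
contains the kernel and has dimension at most $u+1$, so
Lemma~\ref{lem:basic} gives \eqref{eq:tame-size}.

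\begin{theorem}[Structure of a random span]
\label{thm:tame}
For $b\ge1$ there are an integer $u$ and $\delta>0$, depending only on $p$ and
$b$, such that for large $s$ and every $n\le\delta\log s$, at most $s^{n-b}$
tuples in $\Sset^n$ are $u$-wild.
\end{theorem}

\begin{proof}
Take $n_0$ and $\tau$ from Theorem~\ref{thm:long} with exponent $b+4$, and set
\[
\delta=\frac1{2\log(2/\tau)},\qquad
N=\lceil(b+3)/\gamma\rceil,\qquad u=Nn_0.
\]
A wild tuple contains a linearly independent wild subtuple, and there are
$2^n\le s$ sets of positions. It therefore suffices to show, for $r\le n$,
that $X_1,\ldots,X_r$ are linearly independent and wild with probability at
most $2s^{-b-2}$. For linearly independent $X_1,\ldots,X_r$ and a point
$\bb\in\Sset$ in their span, let $I(\bb)$ be the set of indices with nonzero
coefficient in the expansion of $\bb$.

Regard $\bb$ as one more uniform sample, at the cost of a factor $s$. By
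Theorem~\ref{thm:long} and a union bound over $I(\bb)$, the probability that
some $\bb$ has $|I(\bb)|\ge n_0$ is at most
\[
2^r\cdot s\cdot\tau^{-(r+1)}s^{-b-4}\le s^{-b-2}.
\]

Suppose now that $|I(\bb)|<n_0$ for all $\bb$. Choose
$\bb_1,\bb_2,\ldots$ greedily so that each $I(\bb_j)$ has at least two elements
outside $\bigcup_{i<j}I(\bb_i)$. If the procedure stops before $N$ steps, the
union $I_0$ of the chosen sets has at most $u$ elements, and every $I(\bb)$ has
at most one element outside $I_0$. The map
$\sum_ic_iX_i\mapsto(c_i)_{i\notin I_0}$ then shows that the span is tame.

A wild span consequently yields $N$ conditions
$\sum_{i\in I_j}c_{ji}X_i\in\Sset$, each containing two samples that occur in
no earlier condition. By Cramer's rule, each $c_{ji}$ is a ratio of
determinants of order less than $n_0$ with entries in $\{0,\ldots,p\}$. It thus
belongs to a finite set depending only on $p$ and $n_0$, and there are at most
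$(C\log s)^{Nn_0}$ such systems of conditions. For a fixed system, successive
conditioning and Lemma~\ref{lem:short} give probability at most
$(C_0s^{-\gamma})^N\le C_0^Ns^{-b-3}$. The total is at most $s^{-b-2}$ for
large $s$.
\end{proof}

Thus a random span typically contains only $O(n)$ points of $\Sset$, although
the deterministic bound is $q^n$. The failure probability can be made any
fixed negative power of $s$.

\section{Distribution of the phase-coded nodes}
\label{sec:nodes}

Two properties of the nodes enter the conditioning bound. The first controls
their density above the scale $\log s/s$. The second controls the combined
effect of all near-collisions below that scale.

\subsection{Equidistribution at the logarithmic scale}

A wild span may contain many points of $\Sset$, so we do not estimate the full
moments of an arc count. We first remove the event that the arc contains a
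short wild tuple.

\begin{theorem}[Uniform arc counts]
\label{thm:equi}
For $0<\eps<1$ and $B\ge1$ there is $A=A(p,\eps,B)\ge1$ such that, for large
$s$, with probability at least $1-s^{-B}$ every arc $I\subset\T$ with
$|I|\ge A\log s/s$ satisfies
\[
(1-\eps)s|I|\le\#\{\ba\in\Sset:x_{\ba}\in I\}\le(1+\eps)s|I|.
\]
\end{theorem}

\begin{proof}
Put $\eta=\eps/3$, $t=8(B+2)$ and $b=2t+B+3$. Take $u$, $\delta$ and $T$ from
Theorem~\ref{thm:tame} and \eqref{eq:tame-size}. Fix
\[
\Lambda\ge\max\{(4/\eta)^8T^2,\ e^{3t/\delta}\},
\]
and let $k$ be the least even integer with $\Lambda^k\ge s^t$. For large $s$,
we have $k\ge4u$, $2k\le\delta\log s$ and $\Lambda^k\le\Lambda^2s^t$.

Fix an arc $I$ of length $w$ such that $\mu=sw$ lies in
$[\Lambda k,2\Lambda k]$. Let $Y=\{\ba\in\Sset:x_{\ba}\in I\}$, and let $\B$
be the event that $Y$ contains a wild tuple of length at most $k$. Put
$f=\one_I-w$ and $\Phi=\prod_{i=1}^kf(x_{\ba_i})$ for
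$(\ba_1,\ldots,\ba_k)\in\Sset^k$. The sum of $\Phi$ over all tuples is
$(|Y|-\mu)^k$, so
\[
\E\left[(|Y|-\mu)^k\one_{\B^c}\right]
\le\sum_{\rm tame}|\E\Phi|
+\sum_{\rm tame}\E[|\Phi|\one_{\B}]
+\sum_{\rm wild}\E[|\Phi|\one_{\B^c}]
=:\Sigma_1+\Sigma_2+\Sigma_3.
\]

Consider a tame tuple of rank $r$ with $\E\Phi\ne0$. Since $f$ has mean zero,
Lemma~\ref{lem:basic} shows that every entry is in the span of the others.
Under the map in the definition of tameness, each axis that receives a nonzero
image therefore receives at least two entries. Hence $r\le u+k/2\le3k/4$.
Keeping only the factors belonging to a basis gives $|\E\Phi|\le(2w)^r$. Once
the positions of the basis are fixed, \eqref{eq:tame-size} allows at most
$s^r(Tk)^{k-r}$ tuples. Consequently,
\[
\Sigma_1\le2^k\max_{r\le3k/4}(2\mu)^r(Tk)^{k-r}
\le(4\mu)^k(T/\Lambda)^{k/4}
\le(\eta\mu)^k\Lambda^{-k/8}
\le(\eta\mu)^ks^{-B-2}.
\]

For the other two sums, use
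\[
|\Phi|\le\sum_{J\subset\{1,\ldots,k\}}w^{|J^c|}\,\one\{\ba_J\subset Y\},
\qquad\ba_J=(\ba_i)_{i\in J}.
\]
In every contributing term, $\ba_J$ is tame. In $\Sigma_2$ it is a subtuple of
a tame tuple, and in $\Sigma_3$ it lies in $Y$ while $\B$ fails. Choose
$J_0\subset J$ so that $\ba_{J_0}$ is a basis of the span of $\ba_J$. There are
$3^k$ pairs $(J_0,J)$. Given $\ba_{J_0}$, the entries indexed by
$J\setminus J_0$ can be chosen in at most
$(Tk)^{|J\setminus J_0|}\le\mu^{|J\setminus J_0|}$ ways.

In $\Sigma_3$, the tuple $\ba_{J_0\cup J^c}$ has the same span as the whole
tuple and is therefore wild. It can be chosen in at most $s^{|J_0|+|J^c|-b}$
ways, and $\Pp(\ba_{J_0}\subset Y)=w^{|J_0|}$. This gives
$\Sigma_3\le(3\mu)^ks^{-b}$.

In $\Sigma_2$, the entries indexed by $J^c$ contribute at most $\mu^{|J^c|}$,
including their weights. If $\ba_{J_0}\subset Y$ and $\B$ occurs, then
$\ba_{J_0}$ extends, by a set of $j\le k$ points of $Y$, to a linearly
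independent wild tuple. That set has $j!$ orderings, and the extended tuple has
length at most $2k$. Summing over linearly independent $\ba_{J_0}$ and using
Theorem~\ref{thm:tame},
\begin{equation}
\sum_{\ba_{J_0}}\Pp(\ba_{J_0}\subset Y,\ \B)
\le s^{-b}\mu^{|J_0|}\sum_{j\le k}\frac{\mu^j}{j!}
\le s^{-b}\mu^{|J_0|}(2e\Lambda)^k.
\label{eq:extend}
\end{equation}
The last step uses $\sum_{j\le k}\mu^j/j!\le(e\mu/k)^k$ for $\mu\ge k$. Thus
$\Sigma_2\le(6e\Lambda\mu)^ks^{-b}$. The case $J_0=\emptyset$ of
\eqref{eq:extend} also bounds $\Pp(\B)$.

Since $6e/\eta\le\Lambda$, Markov's inequality gives, for large $s$,
\[
\Pp\left(\bigl||Y|-\mu\bigr|>\eta\mu\right)
\le s^{-B-2}+3\Lambda^{2k}s^{-b}
\le s^{-B-2}+3\Lambda^4s^{-B-3}\le2s^{-B-2}.
\]
Apply this to a partition of $\T$ into $\lfloor s/(\Lambda k)\rfloor$ equal
arcs, whose length is $w=O(\log s/s)$. With probability at least $1-s^{-B}$,
all their counts are within $\eta\mu$ of $\mu$. An arbitrary arc $I$ contains
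at least $|I|/w-2$ of them and is covered by at most $|I|/w+2$. If
$|I|\ge2w/\eta$, its count therefore lies between $(1-\eta)^2s|I|$ and
$(1+\eta)^2s|I|$, which proves the theorem.
\end{proof}

\subsection{Local logarithmic energy and maximum load}

For $\ba\in\Sset$ and $0<w<1/2$, write
$N_w(\ba)=\{\bb\in\Sset\setminus\{\ba\}:|x_{\bb}-x_{\ba}|\le w\}$.
Call $(\ba,\Omega)$ a \emph{frame} if $\Omega\subset\Sset\setminus\{\ba\}$ and
$\{\ba\}\cup\Omega$ is linearly independent. The differences
$x_{\bb}-x_{\ba}$, $\bb\in\Omega$, are then independent and uniform. By
Theorem~\ref{thm:tame}, the probability that some wild frame with
$|\Omega|+1\le\delta\log s$ satisfies $\Omega\subset N_w(\ba)$ is at most
\begin{equation}
\sum_{j\ge0}s^{j+1-b}\frac{(2w)^j}{j!}=s^{1-b}e^{2sw}.
\label{eq:frames}
\end{equation}

\begin{proposition}[Local energy bound]
\label{prop:energy}
For $A,B\ge1$ there is $K_1=K_1(p,A,B)$ such that, for large $s$ and
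$w=A\log s/s$, with probability at least $1-s^{-B}$,
\[
\sum_{\bb\in N_w(\ba)}\log\frac w{|x_{\bb}-x_{\ba}|}
\le K_1\left(\log s+|N_w(\ba)|\right)
\qquad\text{for all }\ba\in\Sset.
\]
\end{proposition}

\begin{proof}
Take $b=2A+B+2$ and $k=\lfloor\delta\log s\rfloor-1$. By \eqref{eq:frames},
except with probability $s^{-B-1}$, all frames with $|\Omega|\le k$ and
$\Omega\subset N_w(\ba)$ are tame. For a frame with
$\Omega\subset N_w(\ba)$, put
$\Gamma=\sum_{\bb\in\Omega}\log(w/|x_{\bb}-x_{\ba}|)$. Since
$\int_{-w}^w(w/|x|)^{1/2}dx=4w$, the expected sum of $e^{\Gamma/2}$ over all
such frames is at most $s\sum_j(4sw)^j/j!=s^{1+4A}$. Except with probability
$s^{-B-1}$, every such frame therefore satisfies
\begin{equation}
\Gamma\le2(4A+B+2)\log s.
\label{eq:Gamma}
\end{equation}

Assume both properties and fix $\ba$. List $N_w(\ba)$ as
$\bb_1,\ldots,\bb_L$ by increasing distance, so that
$g_i=\log(w/|x_{\bb_i}-x_{\ba}|)$ is nonincreasing. We may assume $L\ge1$. Scan
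the list and select a point whenever it is outside the span of $\ba$ and the
previously selected points, stopping after $k$ selections. The selected
indices $1=i_1<\cdots<i_r$ give a tame frame with $\Gamma=\sum_jg_{i_j}$.

The points $\ba,\bb_1,\ldots,\bb_{i_j-1}$ lie in a tame space of dimension $j$,
so $i_j\le Tj$. Hence $g_i\le g_{i_j}$ for $Tj\le i<T(j+1)$, and
$g_i\le g_{i_1}$ for $i<T$. The terms with $i<T(r+1)$ thus sum to at most
$2T\Gamma$. If $r<k$, there are no other terms, again by
\eqref{eq:tame-size}. If $r=k$, each other term is at most
$g_{i_k}\le\Gamma/k$. In either case $\sum_ig_i\le(2T+L/k)\Gamma$, and
\eqref{eq:Gamma} completes the proof.
\end{proof}

\begin{corollary}[Optimal order of maximum load]
\label{cor:load}
For large $s$, the largest number of nodes in an arc of length $1/s$ has
expectation at most $C(p)\log s/\log\log s$.
\end{corollary}

\begin{proof}
Take $w=1/s$, $b=3$ and $r=\lceil3\log s/\log\log s\rceil$. The expected number
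of frames with $|\Omega|=r$ and $\Omega\subset N_w(\ba)$ is at most
$s2^r/r!=s^{-2+o(1)}$. Together with \eqref{eq:frames}, this shows that with
probability at least $1-1/s$, each set $\{\ba\}\cup N_w(\ba)$ spans a tame
space of dimension at most $r$. It then has at most $Tr$ points. On the
complementary event the load is at most $s$.
\end{proof}

This order is attained by the linear modes
$\Sset=\{\bm e_1,\ldots,\bm e_s\}$, whose nodes are independent. The lower
bound of \cite{Bakshi} shows that the corollary fails without a degree bound.

\section{Polynomially stable recovery from one phase}
\label{sec:stable}

We now pass from the distribution of the nodes to the decoder. A deterministic
inequality reduces the Vandermonde estimate to one logarithmic potential, which
the preceding section controls. The result is then transferred to the joint
Hankel pair.

\subsection{Vandermonde conditioning}
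\label{subsec:vandermonde}

For $0<h\le1/2$, define
\[
G_h(x)=\frac12\log\left(1+\frac{\sinh^2h}{\sin^2\pi x}\right),
\qquad
\mathcal E_h=\max_{\ba\in\Sset}\sum_{\bb\in\Sset\setminus\{\ba\}}
G_h(x_{\bb}-x_{\ba}).
\]
The function $G_h$ is positive, even, and decreasing on $(0,1/2]$. With
$r=e^{-h}$ it satisfies
\begin{equation}
e^{-G_h(x)}=\frac{r\,|1-e^{2\pi\ii x}|}{|1-r^2e^{2\pi\ii x}|},
\qquad
\int_\T G_h=h,
\label{eq:green}
\end{equation}
where the second identity follows from the first by Jensen's formula.

\begin{lemma}[Blaschke bound]
\label{lem:blaschke}
For distinct nodes and $R\ge s$,
\[
\sigma_s(\V_R)\ge s^{-1/2}e^{-\mathcal E_h}-(s/h)^{1/2}e^{-hR}.
\]
\end{lemma}

\begin{proof}
Let $v$ be a unit vector and choose $\ba$ with $|v_{\ba}|\ge s^{-1/2}$. Put
$y_n=\sum_{\bb}v_{\bb}z_{\bb}^n$, so that $|y_n|\le\sqrt s$. The function
\[
P(z)=\prod_{\bb\ne\ba}\frac{z-rz_{\bb}}{1-r\overline{z_{\bb}}z}
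=\sum_{n\ge0}P_nz^n
\]
has modulus one on the unit circle, and hence $\sum_n|P_n|^2=1$. It vanishes
at $rz_{\bb}$ for $\bb\ne\ba$, and $|P(rz_{\ba})|\ge e^{-\mathcal E_h}$ by
\eqref{eq:green}. Therefore
\[
s^{-1/2}e^{-\mathcal E_h}
\le\left|\sum_{\bb}v_{\bb}P(rz_{\bb})\right|
=\left|\sum_{n\ge0}P_nr^ny_n\right|
\le\norm{\V_Rv}_2+\frac{\sqrt s\,r^R}{\sqrt{1-r^2}}.
\]
Finally, $1-r^2\ge h$.
\end{proof}

\begin{theorem}[Polynomial conditioning at any fixed oversampling]
\label{thm:main}
For $p\ge1$, $0<\eps<1$ and $B\ge1$ there are $K$ and $s_0$, depending only on
these parameters, with the following property. For every $d$ and every
$\Sset\subset\{0,\ldots,p\}^d$ with $s\ge s_0$ elements, with probability at
least $1-s^{-B}$,
\[
\sigma_s(\V_R)\ge s^{-K}\qquad\text{for all }R\ge(1+\eps)s.
\]
\end{theorem}

\begin{proof}
Take $A$ from Theorem~\ref{thm:equi} with parameters $\eps/2$ and $B+1$, and
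put $w=A\log s/s$. Apply Proposition~\ref{prop:energy} with $A$ and $B+1$.
Both conclusions hold with probability at least $1-s^{-B}$. On this event,
$|N_w(\ba)|\le4A\log s$ for all $\ba$, and every local energy is at most
$K_2\log s$, where $K_2=K_1(1+4A)$. Choose a constant $M\ge1$ such that
\begin{equation}
4A\log(2M)+K_2+2\le\eps MA/2,
\label{eq:M}
\end{equation}
and set $h=Mw$. For large $s$ we have $1/s\le h\le1/2$.

Fix $\ba$. For $j\ge1$ with $jw\le1/2$, at most $2(1+\eps/2)sw$ nodes have
distance from $x_{\ba}$ in $(jw,(j+1)w]$. Each contributes at most
$G_h(jw)\le w^{-1}\int_{(j-1)w}^{jw}G_h$ to the potential. By
\eqref{eq:green}, the nodes outside $N_w(\ba)$ contribute at most
$(1+\eps/2)sh$ in total.

For $|x|\le w$, the inequalities $\sinh h\le2h$ and $\sin\pi|x|\ge2|x|$ give
\[
G_h(x)\le\log(2h/|x|)=\log(2M)+\log(w/|x|).
\]
The nodes in $N_w(\ba)$ thus contribute at most $(4A\log(2M)+K_2)\log s$.
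Since $sh=MA\log s$, condition \eqref{eq:M} yields
\[
\mathcal E_h\le(1+\eps)sh-2\log s\le hR-2\log s.
\]
Lemma~\ref{lem:blaschke} now gives
\[
\sigma_s(\V_R)\ge(s^{-1/2}-s^{-1})e^{-\mathcal E_h}
\ge s^{-1-(1+\eps)MA}.\qedhere
\]
\end{proof}

Since $\norm{\V_R}_2\le\sqrt{Rs}$, the condition number is polynomial in $s$
for $R=\lceil(1+\eps)s\rceil$.

\subsection{Model order and discrete decoding}
\label{subsec:decoder}

Suppose that the observed probes satisfy
$|\widehat m_k^{[\nu]}-m_k^{[\nu]}|\le\zeta$ for a known level $\zeta$. The
errors may depend on the phase, and may include integration error, observation
noise and a weak coefficient tail. The single-phase decoder of \cite{DY}
proceeds as follows.

\begin{enumerate}
\item Let $U$ and $V$ consist of the left and right singular vectors of
$\widehat\J_0$ whose singular values exceed $\Delta=\sqrt{d+1}\,R\zeta$.
\item Compute the eigenvalues of the pencil
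$(U^*\widehat\J_1V,\,U^*\widehat\J_0V)$.
\item Using these nodes, fit the first $R$ probes of each snapshot by least
squares.
\item Round each ratio of a shifted amplitude to its base amplitude to the
nearest $q$th root of unity, and read off the degree.
\end{enumerate}

\begin{theorem}[Stable recovery from $(2+2\eps)s_{\max}$ probes]
\label{thm:decoder}
For $p\ge1$, $0<\eps<1$ and $B\ge1$ there is $K'$ such that the following holds
for large $s_{\max}$ and $R=\lceil(1+\eps)s_{\max}\rceil$. For every $d$ and
every nonempty $\Sset\subset\{0,\ldots,p\}^d$ with $s\le s_{\max}$, with
probability at least $1-s_{\max}^{-B}$ over the phase, the decoder returns
$s$ and $\Sset$ exactly, simultaneously for all amplitudes and all errors with
\[
\zeta\le s_{\max}^{-K'}\,a_{\min}^2/a_{\max}.
\]
\end{theorem}

\begin{proof}
Enlarge $\Sset$ to $s_{\max}$ points by adding unit vectors in new coordinates.
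Deleting columns cannot decrease the smallest singular value of a tall matrix,
so Theorem~\ref{thm:main} gives $\sigma_s(\V_R)\ge s_{\max}^{-K}$ with the
stated probability. Proposition~\ref{prop:pencil} in the appendix then applies
with $K'=3K+5$.
\end{proof}

For a polynomially bounded range of amplitudes, $O(\log s_{\max})$ correct bits
per probe are therefore enough, independently of $d$. No phase voting is used.

\section{Degree growth and scope}
\label{sec:scope}

Theorem~\ref{thm:main} assumes both oversampling and bounded degrees. The
first assumption cannot be removed, even for $p=1$: linear modes have
independent nodes, to which the result of \cite{TW} applies at $R=s$. We now
show that the second cannot be removed either.

\subsection{Necessity of a degree bound}

The example below contains arithmetic progressions in many more directions than
it has points. It is an integer form of the Kakeya construction from tangents
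to a parabola \cite{SarafSudan}. The use of such progressions to force
clusters appears in \cite{Bakshi}.

\begin{theorem}[Growth of the conditioning exponent]
\label{thm:lower}
There are absolute constants $c>0$ and $p_0$ with the following property. For
each $p\ge p_0$ and all large $s$, there is a support
$\Sset\subset\{0,\ldots,p\}^d$ of size $s$, with $d\le\log s$, such that with
probability tending to one as $s\to\infty$,
\[
\sigma_s(\V_R)\le s^{-c\sqrt p/\log p}
\qquad\text{for all }s\le R\le s^{1+c/\log p}.
\]
\end{theorem}

\begin{proof}
Put $k=\lfloor2\sqrt p/3\rfloor\ge2$ and let $d$ be the largest integer with
$k(3k/2)^d\le s$. Consider the multi-indices
\[
\ba(j,v)=\bigl(v_\ell(j-v_\ell)\bigr)_{\ell=1}^d,
\qquad 2k<j\le3k,\quad v\in\{1,\ldots,2k\}^d.
\]
Their entries lie between $1$ and $9k^2/4\le p$. For fixed $j$, the symmetry
$t\mapsto j-t$ shows that $t(j-t)$ takes at most $j/2\le3k/2$ values on
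$\{1,\ldots,2k\}$. There are hence at most $s$ distinct multi-indices. Since
$q^d\ge s$ for large $s$, they can be extended to a support $\Sset$ of size
exactly $s$.

Define $\varrho>0$ by $(3k/2)^{1+2\varrho}=2k$, so that
$\varrho\asymp1/\log p$. There are $(2k)^{d-1}\ge c(p)s^{1+2\varrho}$ vectors
$v$ with $v_1=1$, and any two are linearly independent. Their phases $x_v$ are
pairwise independent and uniform. By Chebyshev's inequality, except with
probability $O_p(s^{-\varrho})$, one of them has $|x_v|\le s^{-1-\varrho}$.

For this $v$, the $k$ points $\ba(j,v)$ form an arithmetic progression with
difference $v$. Assign them the coefficients $(-1)^i\binom{k-1}i$,
$0\le i<k$, and assign zero to the rest of $\Sset$. The resulting vector has
norm at least one. The $n$th entry of its image under $\V_R$ has modulus
$|1-e^{2\pi\ii nx_v}|^{k-1}$. For $R\le s^{1+\varrho/2}$, this gives
\[
\sigma_s(\V_R)\le\sqrt R\,(2\pi Rs^{-1-\varrho})^{k-1}
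\le(2\pi)^{k-1}s^{1-\varrho(k-1)/2}.
\]
Since $\varrho(k-1)\asymp\sqrt p/\log p$, the claim follows.
\end{proof}

By \eqref{eq:factor},
$\sigma_s(\J_0)\le\sqrt{(d+1)Rs}\,a_{\max}\,\sigma_s(\V_R)$, so stacking the
snapshots does not restore the singular gap in this example. Together,
Theorems~\ref{thm:main} and~\ref{thm:lower} give a dichotomy. At any fixed
ratio $R/s>1$, one polynomial conditioning bound holds with high probability
for all supports of coordinate degree at most $p(s)$ if and only if $p(s)$ is
bounded.

\subsection{Present limitations and open questions}

The exponent $K$ produced by the proof is large, and we have not optimized it.
The results are asymptotic and make no numerical prediction for small
supports. The true growth of $K$ in $p$ remains open, and
Theorem~\ref{thm:lower} gives only a lower bound.

Theorem~\ref{thm:decoder} counts probes. It does not bound the number of model
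evaluations needed to compute them to accuracy $\zeta$. Its tolerance is
inverse-polynomial, and repeated phases with voting remain relevant at larger
noise levels. Finally, the support is fixed before the phase is drawn; we do
not claim that one phase serves all supports at once.

\section{Conclusion}

For bounded coordinate degrees, one random phase makes coded Hankel recovery
polynomially stable with a number of probes per snapshot arbitrarily close, in
ratio, to the exact Prony count. The guarantee holds for every support and in
every stochastic dimension. Near-collisions do occur at this orbit length, but
their combined logarithmic cost at each node is only $O(\log s)$.

The underlying reason is that logarithmically many random points of a
bounded-degree support have almost no linear structure outside a subspace of
bounded dimension. When the degrees grow, Kakeya-type supports create clusters
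that rule out every fixed polynomial bound.

\appendix

\section{An explicit joint-pencil estimate}
\label{app:pencil}

The following standard perturbation argument is included to display its
polynomial constants and their independence of $d$.

\begin{proposition}
\label{prop:pencil}
Suppose that $R\ge s$ and $\sigma_s(\V_R)\ge\varsigma$, where
$0<\varsigma\le1$. The decoder of Section~\ref{subsec:decoder} returns $s$ and
$\Sset$ whenever
\[
\zeta\le\frac{\varsigma^3}{400\,qR^4}\,\frac{a_{\min}^2}{a_{\max}}.
\]
\end{proposition}

\begin{proof}
Set $\eta=R\zeta/(a_{\min}\varsigma^2)$, so that
$\eta\le\varsigma a_{\min}/(400qR^3a_{\max})$. We have
\[
\norm{\widehat\J_\kappa-\J_\kappa}_2\le\Delta,\qquad
\sigma_W:=\sigma_s(\W)\ge\sqrt{d+1}\,a_{\min}\varsigma,\qquad
\Delta\le\eta\sigma_W\varsigma.
\]
Since $\sigma_s(\J_0)\ge\sigma_W\varsigma>2\Delta$, Weyl's inequality shows
that exactly $s$ singular values are retained. Moreover, $\J_0(I-VV^*)$ and
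$(I-UU^*)\J_0$ have norm at most $2\Delta$. By \eqref{eq:factor},
\[
\norm{\V_R^T(I-VV^*)}_2\le2\Delta/\sigma_W\le\varsigma/2,
\qquad
\norm{(I-UU^*)\W}_2\le2\Delta/\varsigma\le\sigma_W/2.
\]
The square matrices $M_L=U^*\W$ and $M_R=\V_R^TV$ therefore have smallest
singular values at least $\sigma_W/2$ and $\varsigma/2$. It follows that
\[
M_L^{-1}U^*\widehat\J_\kappa VM_R^{-1}=Z^\kappa+F_\kappa,
\qquad\norm{F_\kappa}_2\le4\eta.
\]
The pencil eigenvalues are those of $Z+F$, where
$F=(I+F_0)^{-1}(F_1-F_0Z)$ has norm at most $16\eta$.

Testing $\V_R$ on the difference of two coordinate vectors gives
$|z_{\ba}-z_{\bb}|\ge\varsigma R^{-3/2}>32\eta$. The Bauer--Fike theorem,
applied along $Z+tF$ for $0\le t\le1$, then places exactly one eigenvalue
within $16\eta\le1/R$ of each node. Each entry of the estimated Vandermonde
matrix has error at most $48R\eta$, so
$\lVert\widehat\V_R-\V_R\rVert_2\le48R^2\eta\le\varsigma/2$. Every fitted
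amplitude consequently has error at most
\[
\frac2\varsigma\left(48R^2\eta\sqrt s\,a_{\max}+\sqrt R\,\zeta\right)
\le\frac{100R^3\eta\,a_{\max}}{\varsigma}\le\frac{a_{\min}}{4q}.
\]
Each amplitude ratio is thus within $1/q$ of its exact value. This is less than
$\sin(\pi/q)$, half the spacing of the $q$th roots of unity, so every degree is
decoded correctly.
\end{proof}

\end{document}
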